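# A Short Proof of the Optimality of the In-Out Algorithm for Ranking-based Assortment Planning

Claude

*Autonomous unpublished manuscript*

The In-Out Algorithm of Jonnalagedda, Honhon and Pan selects an assortment under a ranking-based choice model with fixed, substitution and lost sale costs. We give a short proof that its output is optimal. Adding a product moves a customer's purchase to the earlier of two positions on his list. This fact turns the five cases that define the algorithm's bounds into one formula, whose validity is immediate. One exchange argument then covers both parts of the algorithm. With no lost sale penalty, our algorithm is exactly that of the original working paper. With a positive penalty, the bounds printed there omit the penalty and can give a wrong answer, so we prove the result with the penalty restored.

Key words: Assortment planning, Ranking-based choice, Exact algorithms, Variable fixing

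## 1. Introduction

This note concerns a retailer whose customers each buy the first available product on a preference list. Jonnalagedda, Honhon and Pan (2011), henceforth JHP, propose the *In-Out Algorithm* for choosing her assortment. Part I includes or excludes products using bounds on their marginal profit, and Part II branches when those bounds are inconclusive. The main result of JHP is that Part I preserves an optimal assortment (their Proposition 2) and that the two parts together find one. A journal version appeared as Honhon et al. (2020). We have not had access to its full text, so our comparisons and numbering refer to the working paper.

The argument of JHP has four components:

- two chains of inequalities that interchange an optimization over assortments with a sum over consumer types;
- a five-case solution of the resulting subproblems, stated without proof;
- an induction for Part I;
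- a separate, informal justification of Part II.

We instead write down, for each type, a list of at most $n+1$ numbers, and observe that the change in profit from that type is on the list. No subproblem has to be posed or solved, and the same argument serves both parts. The formula also exposes a missing lost sale penalty in the printed bounds, and it saves a factor $n$ in the running time bound for Part I.

The exchange step in our proof is classical. Fixing a binary variable whose marginal effect has constant sign is standard in pseudo-Boolean optimization (Hammer and Rudeanu 1968, Boros and Hammer 2002), and Khumawala (1972) combines such rules with branching for plant location. Bounding the marginal effect term by term is the idea behind the dead-end elimination criterion of Goldstein (1994). Shekhovtsov (2014) treats rules of this kind as improving mappings, which send optimal solutions to optimal solutions. Arkolakis et al. (2023) use a related method when choices are complements or substitutes. These general principles leave the bounds for the ranking-based model to be derived, and this derivation is the main step that we simplify.

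We also borrow the convention of placing the no-purchase option in each ranking, as in Bertsimas and Mišić (2019) and Khalid and Sturt (2025). The algorithm, and the idea of bounding profit one type at a time, are due to JHP. None of these works is used as a step in our proofs.

We set up the model in §2 and prove optimality in §3. In §4 we match our formula with the cases of JHP. We bound the running time in §5 and conclude in §6.

## 2. Model

The products are $\mathcal N=\{1,\dots,n\}$ with $n\ge 1$, and $0$ stands for buying nothing. A *type* is a list $\boldsymbol\tau=(\tau_1,\dots,\tau_t)$ of distinct products, possibly empty, with the most preferred product first. The types present in the population form a set $\mathcal T^+$ and have proportions $\alpha_{\boldsymbol\tau}>0$, which sum to one.

Offered $S\subseteq\mathcal N$, a customer buys the first product on his list that lies in $S$, if there is one. The retailer earns $\pi_j-f(k)$ if he buys product $j$ as his $k$-th choice, and she pays $p$ if he buys nothing. Each product offered costs her $K$. The margins $\pi_j$, the substitution penalties $f(k)$, and the costs $p$ and $K$ may be any real numbers.

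Append $\tau_{t+1}=0$ to each list, and give each position its value to the retailer:

$$v_{\boldsymbol\tau}(k)=\pi_{\tau_k}-f(k)\quad(1\le k\le t),\qquad v_{\boldsymbol\tau}(t+1)=-p.$$

Let $\rho_{\boldsymbol\tau}(S)$ be the least $k$ with $\tau_k\in S\cup\{0\}$, that is, the position chosen from $S$. The profit of $S$ is

$$\Pi(S)=\sum_{\boldsymbol\tau\in\mathcal T^+}\alpha_{\boldsymbol\tau}\,v_{\boldsymbol\tau}\big(\rho_{\boldsymbol\tau}(S)\big)-K|S|. \tag{1}$$

An assortment is *optimal* if it maximizes $\Pi$ over all subsets of $\mathcal N$.

## 3. The In-Out Algorithm

A *state* is a pair $(I,O)$ of disjoint sets of products, those declared in and those declared out. All other products are *undecided*. The state *covers* the assortments $S$ with $I\subseteq S\subseteq\mathcal N\setminus O$.

Fix a state and an undecided product $j$. For each type $\boldsymbol\tau$, put $x=\rho_{\boldsymbol\tau}(\{j\})$ and $z=\rho_{\boldsymbol\tau}(I)$, and define

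$$D_{\boldsymbol\tau}=\Big\{\,v_{\boldsymbol\tau}(\min\{k,x\})-v_{\boldsymbol\tau}(k)\ :\ 1\le k\le z,\ \ \tau_k\notin O\cup\{j\}\Big\}. \tag{2}$$

This set is nonempty, because $k=z$ qualifies. The algorithm uses the two numbers

$$\Delta^-=\sum_{\boldsymbol\tau\in\mathcal T^+}\alpha_{\boldsymbol\tau}\min D_{\boldsymbol\tau},\qquad \Delta^+=\sum_{\boldsymbol\tau\in\mathcal T^+}\alpha_{\boldsymbol\tau}\max D_{\boldsymbol\tau}.$$

EXAMPLE 1. Take the data of Example 5 in JHP: $(\pi_1,\dots,\pi_4)=(10,8,5,7)$, $f=0$, $\boldsymbol\tau=(3,1,2,4)$ and $j=1$. With $p=0$, the five positions have values $5,10,8,7,0$, and $x=2$. If $I=\{4\}$ and $O=\emptyset$, then $k$ ranges over $1,3,4$ and $D_{\boldsymbol\tau}=\{0,2,3\}$. If $I=\emptyset$ and $O=\{3\}$, then $k$ ranges over $3,4,5$ and $D_{\boldsymbol\tau}=\{2,3,10\}$. □

**Algorithm 1** (In-Out Algorithm)

To *test* an undecided product $j$ in a state $(I,O)$, apply the first rule that fits.

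- **In.** If $\Delta^-\ge K$, replace the state by $(I\cup\{j\},O)$.
- **Out.** If $\Delta^+\le K$, replace the state by $(I,O\cup\{j\})$.
- **Inconclusive.** Otherwise, keep the state in Part I, and replace it by both $(I\cup\{j\},O)$ and $(I,O\cup\{j\})$ in Part II.

*Part I.* Start from $(\emptyset,\emptyset)$. Test the undecided products in turn, and repeat until a full pass changes nothing.

*Part II.* Take the remaining undecided products in decreasing order of margin. Test each one in every state that is present when its turn begins. Among the final states $(I,O)$, return a set $I$ of greatest profit.

THEOREM 1. *Run Algorithm 1, with the bounds given by (2), on any instance of the model in §2.*

*(a) If Part I ends in $(I,O)$, then some optimal assortment $S^*$ satisfies $I\subseteq S^*\subseteq\mathcal N\setminus O$. In particular, $I$ is optimal if no product is left undecided.*

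*(b) Part II returns an optimal assortment.*

*Proof.* The initial state covers every assortment. We show that no test can remove the last covered optimal assortment. An inconclusive test removes nothing. So consider a conclusive test of $j$ in a state $(I,O)$ that covers an optimal $S^*$, and let $S=S^*\setminus\{j\}$.

Suppose type $\boldsymbol\tau$ chooses position $k$ from $S$. Then $k\le z$ because $I\subseteq S$, and $\tau_k\notin O\cup\{j\}$ because $\tau_k\in S\cup\{0\}$. From $S\cup\{j\}$ this type chooses position $\min\{k,x\}$, so the change in its value belongs to $D_{\boldsymbol\tau}$. By (1),

$$\Delta^--K\ \le\ \Pi(S\cup\{j\})-\Pi(S)\ \le\ \Delta^+-K. \tag{3}$$

Rule In keeps $S\cup\{j\}$ covered, and rule Out keeps $S$ covered. By (3), the set that is kept is at least as profitable as the other. One of the two is $S^*$, so the set that is kept is optimal.

Thus some optimal assortment is covered at all times, which gives (a). A final state $(I,O)$ of Part II covers only $I$, which gives (b). Q.E.D.

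The proof does not depend on the order of the tests. It therefore also covers the optional start that JHP suggest when $K=0$ and $f=0$, in which all products of largest margin are put in at once. Provided that margin is at least $-p$, as it is when margins and $p$ are nonnegative, every element of (2) is nonnegative for such a product. Hence rule In applies to it in every state.

## 4. Comparison with the Original Bounds

Parts I and II above are Algorithms 6 and 7 of JHP, written in terms of states. It remains to compare the bounds.

In place of $\min D_{\boldsymbol\tau}$ and $\max D_{\boldsymbol\tau}$, JHP use numbers $\delta^-$ and $\delta^+$ computed by their Algorithm 5. To restate that algorithm, let $u(k)=\pi_{\tau_k}-f(k)$ for $k\le t$, and let $u(t+1)=0$. When $x<z$, let $y$ be the first position that holds an undecided product, and put

$$W=\{u(k): x<k\le z,\ \tau_k\notin O\}.$$

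Table 1 gives the output. Cases 1 and 3 have $z\le t$, while Cases 2 and 4 have $z=t+1$.

| Case in JHP | Condition | $\delta^-$ | $\delta^+$ |
|---|---|---|---|
| 0, or $j$ not listed | $z\le x$ | $0$ | $0$ |
| 1, 2 | $y=x<z$ | $u(x)-\max W$ | $u(x)-\min W$ |
| 3, 4 | $y<x<z$ | $\min\{0,u(x)-\max W\}$ | $\max\{0,u(x)-\min W\}$ |

Table 1. The bounds of JHP.

LEMMA 1. *If Algorithm 5 of JHP is given the margins $\pi_i+p$, $i\in\mathcal N$, it returns $\delta^-=\min D_{\boldsymbol\tau}$ and $\delta^+=\max D_{\boldsymbol\tau}$.*

*Proof.* With these margins, $u=v_{\boldsymbol\tau}+p$ at every position, so we may replace $v_{\boldsymbol\tau}$ by $u$ in (2). If $z\le x$, every element of (2) is $0$. If $x<z$, position $x$ does not qualify, and the qualifying positions after $x$ contribute $u(x)-w$ for $w\in W$. The qualifying positions before $x$ contribute $0$. Since no product of $I$ precedes position $z$, such a position exists exactly when $y<x$. Q.E.D.

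When $p=0$, Algorithm 1 therefore makes the same decisions as the printed algorithm, and Theorem 1 is the result of JHP as stated. For other values of $p$, it is the printed algorithm with $\pi_i+p$ in place of $\pi_i$ in the bounds. The working paper uses $\pi_i$, and states in its §6 that $p$ does not affect the bounds. The next example shows that a correction is needed for every $p>0$.

EXAMPLE 2. Let $p>0$, $n=1$, $\mathcal T^+=\{(1)\}$, $\pi_1=1$, $f=0$ and $K=1+p/2$. Case 2 of the printed algorithm gives $\delta^-=\delta^+=1<K$, so the product is declared out. However, $\Pi(\{1\})=-p/2>-p=\Pi(\emptyset)$, so the only optimal assortment is lost. Formula (2) gives $D_{(1)}=\{1+p\}$, and the product is correctly declared in. □

JHP also assert that their bounds are the exact extremes for each type. Optimality does not require this, but it follows at once from (2). For a qualifying $k$, the assortment $I\cup(\{\tau_k\}\setminus\{0\})$ is covered, omits $j$, and leads type $\boldsymbol\tau$ to choose position $k$. So $D_{\boldsymbol\tau}$ is exactly the set of changes in value that can occur when $j$ is added to a covered assortment that omits it.

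## 5. Computation Time

JHP give the bounds $O(|\mathcal T^+|n^3)$ for Part I and $O(|\mathcal T^+|n2^n)$ for Part II. We recover the second and improve the first.

PROPOSITION 1. *With unit-cost arithmetic and comparisons, Part I can be carried out in $O(|\mathcal T^+|n^2)$ time. If it leaves $m$ products undecided, Part II takes $O(|\mathcal T^+|n2^m)$ time.*

*Proof.* Fix a state and a type. A forward scan of the list finds $z$ and the first undecided position, if there is one. A backward scan from $z$ maintains the least and greatest values of $v_{\boldsymbol\tau}(k)$ seen so far with $\tau_k\notin O$. By Lemma 1 and Table 1, these scans yield the extremes of $D_{\boldsymbol\tau}$ for all undecided products in $O(n)$ total time. Hence all the values $\Delta^\pm$ of a state can be tabulated in $O(|\mathcal T^+|n)$ time.

In Part I the state changes at most $n$ times, so at most $n+1$ tables are needed. There are at most $n+1$ passes, each with at most $n$ table lookups. Part II makes at most $1+2+\dots+2^{m-1}<2^m$ tests and evaluates (1) at most $2^m$ times. Each test or evaluation takes $O(|\mathcal T^+|n)$ time. Q.E.D.

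## 6. Conclusion

Once the no-purchase position is given its true value $-p$, the optimality of the In-Out Algorithm rests on one fact: adding the product in position $x$ moves a purchase from position $k$ to position $\min\{k,x\}$. The proof never uses the form of $v_{\boldsymbol\tau}(k)$. It therefore applies unchanged when margins and penalties depend on the type. It also allows a fixed cost $K_j$ for each product, if $K_j$ replaces $K$ in the test of $j$.

Our results concern correctness and worst-case running time. The speedups over enumeration that JHP report are experimental, and we have not re-examined them.
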